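# Joint Log-Concave Likelihood Has No Bad Local Maxima: Efficient Learning to Bid in Contextual Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidder sees a context $x_t$ and faces a highest competing bid $m_t=g_0(x_t)+z_t$. The function $g_0$ lies in a class of pseudo-dimension $d$, the noise density is log-concave, and both are unknown. Maximizing the likelihood over both unknowns requires no tuning, but the problem is non-convex, and to our knowledge no algorithm for it had a global guarantee.

We show that the problem is tractable. We rewrite it exactly as rank regression with learned weights, and prove that alternating maximization in this form converges from every starting point in $O(\log\log n)$ iterations. With high probability, the output is within $\widetilde O(d)$ of the maximum total log-likelihood, and it estimates $g_0$, up to an additive constant, with squared Hellinger loss $\widetilde O(d/n)$. This rate is minimax optimal up to logarithms for each noise density separately, even when that density is known. For convex classes, every local maximizer has the same guarantees. The results hold for every design and every log-concave density, and the algorithm runs in polynomial time for linear models.

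As a consequence, one greedy policy has regret $\widetilde O(\sqrt{dT})$ under full information in every auction format of bounded variation, which is tight over this family. In first price auctions its regret is $\widetilde O(d^{2/3}\mathrm{OPT}^{1/3}+d)$.

## 1 Introduction

When an auction is not truthful, a good bid depends on the distribution of the competition. Badanidiyuru, Feng and Guruganesh [2] model the highest competing bid as a linear function of the context plus noise with a log-concave density. For unknown noise, they propose to learn the weights and the density together, by combining maximum likelihood with the log-concave density estimator of [7]. They give a regret bound of $\widetilde O(\sqrt{dT})$ when the density is differentiable and bounded above and below on the relevant range, and the contexts are well conditioned. They leave open whether the approach can be made computationally efficient, and whether it extends to non-linear models and to other auction formats.

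The computational question predates the application. Dümbgen, Samworth and Schuhmacher [8] introduced the joint maximum likelihood estimator of a regression function and a log-concave error density, and proved that it is consistent. They observed that the likelihood can have several local maxima, and computed it by heuristics such as differential evolution [8, Section 3.3].

We prove that on data from the model, these local maxima are harmless, and that a simple algorithm nearly attains the global maximum.

**Main Contributions.** Our starting point is an identity (Proposition 3.1). The log-concave likelihood of a residual vector is a maximum, over concave weight functions, of an expression that is linear in the spacings of the residuals. Alternating between the weights and the regression function therefore gives two convex problems whenever the class is convex.

Our main result, Theorem 3.2, shows that this alternation converges globally. After two iterations, the logarithm of the ratio between the likelihood gap and its final level shrinks geometrically. The final estimate has squared Hellinger loss $\widetilde O(d/n)$, with no nonparametric term for the unknown density. The theorem places no condition on the contexts, and no smoothness, symmetry or scale condition on the noise. It covers non-linear classes through $O(\log\log n)$ calls to a quantile regression oracle. Corollary 3.3 gives the same bounds for the global maximizer and, in convex classes, for every local maximizer.

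Theorem 4.1 turns the estimate into a bidding policy for general formats, and Theorem 5.1 gives lower bounds.

We work with the joint likelihood of the observed competing bids, rather than the hybrid win/loss objective of [2]. We maximize it up to $\widetilde O(d)$, not exactly, and we have not optimized the logarithmic factors.

**Related Work.** Han, Zhou and Weissman [12] obtain $\widetilde O(\sqrt T)$ regret in first price auctions with censored feedback. Fu et al. [11] obtain this rate with linear contexts, unknown noise and budgets. Achddou, Cappé and Garivier [1] prove faster rates without contexts, under regularity conditions. Fan et al. [9] study contextual pricing with unknown smooth noise and binary feedback. Our first price bound adapts the argument of Huang, Mansour and Roughgarden [13] for pricing under monotone hazard rates.

Several other estimators adapt to unknown noise. Feng et al. [10] learn a convex loss by kernel score matching and prove asymptotic optimality in regular linear models. They also work with the density-quantile function. For symmetric noise, rates that adapt to irregular densities appear in [15, 6, 19], and Compton and Schramm [5] give algorithms for linear regression with symmetric log-concave errors. The $\rho$-estimators of [3] attain Hellinger rates for VC classes, but are not known to be tractable. These works do not address the optimization of the joint log-concave likelihood.

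We borrow Jaeckel's rank dispersion [14], composite quantile regression [20], concavity of the density-quantile function [4], Knight's identity [16], and the fact that convolution makes a log-concave law more dispersed [17]. Lemma A.2 relates Hellinger distance to quantiles, in the same spirit as [19]. Lemma B.3 is a finite-sample tail bound for the log-concave estimator. Its use of the knots follows [7], and asymptotic tail results appear in [18].

## 2 Preliminaries

### 2.1 Repeated Contextual Auctions

At time $t$, the learner sees $x_t$, drawn independently from an arbitrary unknown distribution, and submits a bid $b_t$. She then observes
$$m_t=g_0(x_t)+z_t$$
and receives utility $U(b_t,x_t,m_t)$. The noises $z_t$ are i.i.d. with density $f$ and distribution function $F$, and are independent of the contexts.

The function $U$ is known and takes values in $[-1,1]$. For every $b$ and $x$, the map $m\mapsto U(b,x,m)$ has total variation at most $1$. With a known value $v(x)\in[0,1]$, the first price auction has $U=(v(x)-b)\mathbf 1\{b\ge m\}$ for $b\in[0,v(x)]$. All-pay auctions, reserve prices and entry fees are also covered. We assume the usual measurability conditions, and that maxima over bids are attained.

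**Regret.** Let $\mathrm{OPT}=T\,\mathbb E_x\max_b\mathbb E[U(b,x,m)\mid x]$. The regret is
$$R(T)=\mathrm{OPT}-\mathbb E\sum_{t=1}^T U(b_t,x_t,m_t).$$

### 2.2 Technical Assumptions

**Assumption 2.1.** The density $f$ is log-concave.

**Assumption 2.2.** The function $g_0$ belongs to a known class $\mathcal G$ that is closed under adding constants and has pseudo-dimension at most $d$. That is, the sets $\{(x,t):g(x)>t\}$ have VC dimension at most $d$.

Affine functions of $d-1$ features satisfy Assumption 2.2. Throughout, $c$ and $C$ denote positive universal constants, and $\operatorname{avg}$ denotes an average over indices.

### 2.3 The Joint Likelihood

Given $n$ observations, let $r(g)=(m_i-g(x_i))_{i\le n}$. Define the profile log-likelihood and the likelihood gap by
$$\ell(r)=\sup_{\tilde f\text{ log-concave density}}\operatorname{avg}_i\log\tilde f(r_i),\qquad \gamma(g)=\sup_{g'\in\mathcal G}\ell(r(g'))-\ell(r(g)).$$

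A constant can be moved between $g_0$ and the noise, so we measure error modulo constants:
$$h^2(y)=\int\Big(\sqrt{f(t)}-\sqrt{f(t-y)}\Big)^2dt,\qquad \mathcal H(g)=\min_{a\in\mathbb R}\operatorname{avg}_i h^2\big(g(x_i)-g_0(x_i)-a\big).$$

For standard Gaussian noise, $h^2(y)\asymp\min\{1,y^2\}$. For standard uniform or exponential noise, $h^2(y)\asymp\min\{1,|y|\}$. A bound $\mathcal H\lesssim d/n$ thus means typical errors of order $\sqrt{d/n}$ in the first case and $d/n$ in the second.

## 3 Maximizing the Joint Likelihood

A *profile* is a concave function $K:(0,1)\to(0,\infty)$, extended continuously to $[0,1]$. With $r_{(1)}\le\dots\le r_{(n)}$ the sorted residuals, define
$$D_K(r)=\sum_{k=1}^{n-1}K(k/n)\,(r_{(k+1)}-r_{(k)}),\qquad \Lambda(K,r)=\int_0^1\log K-D_K(r)+1 .$$
For nonconstant $r$, let $\hat f$ be the log-concave maximum likelihood density and $\hat q$ its quantile function. Then $J_r=\hat f\circ\hat q$ is a profile.

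**Proposition 3.1.** *For nonconstant $r$, we have $D_{J_r}(r)=1$ and $\Lambda(J_r,r)=\ell(r)$. Every profile $K$ satisfies $D_K(r)\ge\int_0^1K/J_r$, and hence*
$$\ell(r)-\Lambda(K,r)\ \ge\ \mathrm{IS}(K,J_r):=\int_0^1\Big(\frac K{J_r}-1-\log\frac K{J_r}\Big)\ \ge 0 .$$

**Algorithm.** We alternate between the two arguments of $\Lambda$. Both steps may be inexact.

> **Algorithm 1.** Start from any $g^{(0)}\in\mathcal G$. For $k=0,1,2,\dots$:
>
> 1. Choose a profile $K$ with $\Lambda(K,r(g^{(k)}))\ge\ell(r(g^{(k)}))-1/n$.
> 2. Choose $g^{(k+1)}\in\mathcal G$ with $D_K(r(g^{(k+1)}))\le(1+1/n)\inf_{g\in\mathcal G}D_K(r(g))$.

Step 1 is a convex program. Step 2 is a weighted composite quantile regression, which is a linear program for linear classes (Appendix A.3). If a step is undefined, for instance because the residuals are constant, we keep $g^{(k)}$. This does not happen on the event of the next theorem.

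**Convergence Analysis.**

**Theorem 3.2.** *Suppose Assumptions 2.1 and 2.2 hold. Fix arbitrary contexts $x_1,\dots,x_n$ and $\delta\in(0,1/2)$. Put $L=\log(n/\delta)$ and suppose $n\ge CdL^{10}$. With probability at least $1-\delta$, every run of Algorithm 1, from every starting point, satisfies*
$$\gamma(g^{(k)})\le \frac{CdL^7}{n}\qquad\text{and}\qquad \mathcal H(g^{(k)})\le\frac{CdL^5}{n}$$
*for all $k\ge4+4\log\log n$.*

*Proof Sketch.* Let $J=f\circ F^{-1}$ be the true profile. Errors in $g$ can only spread the residuals, so every fitted profile is at most $CJ$ away from the extreme quantiles (Lemma B.2). This limits overfitting in Step 2.

If the current gap is $\gamma$, Proposition 3.1 shows that the fitted profile is also at least $cJ$ outside tails of mass about $\gamma$. This step uses the fact that the estimator computed from the true noise does not miss a sharp edge (Lemma B.3).

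Regression with such a profile has small Hellinger loss and creates few far-out residuals (Lemma B.5). The new residuals therefore support a profile that is accurate further into the tails. The resulting recursion is $\gamma^+\le\varepsilon_*^{1/4}\max\{\gamma,\varepsilon_*\}^{3/4}$, with $\varepsilon_*=\widetilde O(d/n)$. The full proof is in Appendix B. ∎

**Corollary 3.3.** *On the same event, both bounds hold for every global maximizer of $\ell(r(g))$ over $\mathcal G$. If $\mathcal G$ is convex, they hold for every local maximizer.*

*Proof.* Let $g$ be such a point and put $K=J_{r(g)}$. By Proposition 3.1, $\Lambda(K,\cdot)\le\ell(\cdot)$, with equality at $r(g)$. Hence $g$ is a global, respectively local, minimizer of $D_K(r(\cdot))$. Since $D_K$ is convex, a local minimizer over a convex class is global. The constant sequence $g,g,\dots$ is therefore a run of Algorithm 1. ∎

## 4 Bidding with Full Information Feedback

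**Algorithm.** As in [2], the policy is greedy and runs in episodes.

> **Algorithm 2.** Episode $s$ has $2^s$ rounds. Bid arbitrarily in the first three episodes. For $s\ge4$:
>
> 1. Split the previous episode into two halves of size $n=2^{s-2}$.
> 2. Run $\lceil4+4\log\log n\rceil$ iterations of Algorithm 1 on the first half, and call the output $\hat g$.
> 3. Compute the residuals $\hat r_j=m_j-\hat g(x_j)$ on the second half.
> 4. At context $x$, submit a maximizer of $b\mapsto\operatorname{avg}_jU(b,x,\hat g(x)+\hat r_j)$.

**Regret Analysis.**

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, for every context distribution and every format of Section 2.1, Algorithm 2 satisfies*
$$R(T)=\widetilde O(\sqrt{dT}).$$
*In first price auctions it satisfies*
$$R(T)=\widetilde O\big(d^{2/3}\,\mathrm{OPT}^{1/3}+d\big).$$
*Here $\widetilde O$ hides only universal constants and powers of $\log T$.*

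The proof is in Appendix C.

**Remark.** Neither the policy nor the bounds involve the scale of the noise, bounds on its density, the norm of the weights, or eigenvalues of the contexts. For first price auctions with a linear class, the whole policy runs in polynomial time, since Step 4 compares at most $n+1$ bids.

## 5 Lower Bound

**Theorem 5.1.** *Let $\mathcal G$ consist of all functions on $d$ contexts, which is a linear class.*

*(a) Let $d$ be even, and let each context occur $n/d$ times. For every log-concave $f$ and every estimator $\hat g$, even one that knows $f$, some $g_0$ has $\mathbb E\,\mathcal H(\hat g)\ge d/(256n)$.*

*(b) For $T\ge d$, there is an all-pay format with known Gaussian noise in which every policy has $R(T)\ge c\sqrt{dT}$ for some $g_0$.*

The proof is in Appendix D.

## 6 Future Work

We do not know whether the exact global maximizer can be found in polynomial time, or which logarithmic factors are necessary. We do not claim that the dependence on $d$ in the first price bound is optimal. Theorem 3.2 allows arbitrary designs, but Theorem 4.1 uses independent contexts, and it would be useful to remove that assumption. Proposition 3.1 needs the residuals themselves, so binary feedback would require a different identity.

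# Appendix

## A Useful Technical Lemmas

We use the notation
$$q=F^{-1},\qquad J=f\circ q,\qquad \bar p=\min\{p,1-p\},\qquad s(p)=\frac{\bar p}{J(p)},\qquad\sigma=\frac1{J(1/2)}.$$
Then $q'=1/J$. The function $J$ is a profile because $J'=(\log f)'\circ q$ is nonincreasing. The number $s(p)$ is the local scale of the noise at quantile $p$.

For a vector $r$, let $q_r$ be its left-continuous empirical quantile function, with $q_r(0)=r_{(1)}$. Thus $D_K(r)=\int_{(0,1)}K\,dq_r$. The *mirror* of a statement is obtained by changing the signs of all data and replacing $p$ by $1-p$.

### A.1 Profiles

By concavity and positivity, every profile satisfies
$$\min\Big\{\frac tp,\frac{1-t}{1-p}\Big\}\le\frac{K(t)}{K(p)}\le\max\Big\{\frac tp,\frac{1-t}{1-p}\Big\}.$$
We use the following consequences freely:

- $K(t)\le2K(p)$ for $t\le p\le1/2$.
- $2\bar tK(1/2)\le K(t)\le2K(1/2)$ and $|(\log K)'(t)|\le1/\bar t$.
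- $K(t)/K(p)\in[1/2,3/2]$ when $|t-p|\le\bar p/2$.
- $s$ is nondecreasing on $(0,1/2]$ and nonincreasing afterwards, and $\bar p\sigma\le2s(p)$.

The last item gives
$$q(p)-q(t)\le s(p)\log(p/t)\qquad(t\le p\le1/2).\tag{1}$$

For $R\le1/2$, let $K^R$ equal $K$ on $[R,1-R]$, vanish at $0$ and $1$, and be linear on the two remaining intervals. It is a profile. For $a\le R$,
$$K^R\le K^a\le K,\qquad K^a\le\frac{2R}aK^R,\qquad\int_0^1\log\frac K{K^R}\le4R.\tag{2}$$
Indeed, on $(0,R]$ we have $K^a(t)\le tK(a)/a\le2tK(R)/a$ and $K(t)/K^R(t)\le2R/t$.

Suppose $K$ is a Lipschitz profile vanishing at both ends, and let $\mu_K=-dK'\ge0$. Then $K(t)=\int(\min\{t,p\}-tp)\,d\mu_K(p)$. Integration by parts gives
$$D_K(r)=\int A_p(r)\,d\mu_K(p),\qquad A_p(r)=p\int_0^1q_r-\int_0^pq_r=\min_{a}\operatorname{avg}_i\chi_p(r_i-a),\tag{3}$$
where $\chi_p(t)=t(p-\mathbf 1\{t<0\})$ is the quantile loss.

For two such profiles, put
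$$\langle K,\Phi\rangle=\int K'\Phi'=\int\Phi\,d\mu_K=\int K\,d\mu_\Phi .$$
This pairing is monotone in each argument. We will apply it to the concave function
$$\Phi_y(p)=\min\{\bar p\,|y|,\ J(p)\,y^2\}.$$

**Lemma A.1.** *If two profiles satisfy $\mathrm{IS}(K,K_0)\le a$, then $1/8\le K(p)/K_0(p)\le8$ whenever $\bar p\ge11a$.*

*Proof.* Let $p\le1/2$, the other case being its mirror. If the ratio at $p$ is outside $[1/8,8]$, then it is outside $(1/2,2)$ throughout $[p/2,p]$. Hence $\mathrm{IS}(K,K_0)\ge(\log2-\frac12)p/2>p/11$. ∎

**Lemma A.2.** *For all $y\in\mathbb R$, $R\in(0,1/2]$ and $p\in(0,1)$:*

*(a) $h^2(y)\le C\big(R+\langle J^R,\Phi_y\rangle\big)$.*

*(b) $\min\{s(p),\Phi_y(p)\}\le Cs(p)h^2(y)$.*

*Proof.* We may assume $y>0$.

(a) If $y\ge s(1/2)$, then $\Phi_y(p)\ge\bar p\,s(1/2)$. The pairing is then at least $2J(1/2)s(1/2)=1$, while $h^2\le2$.

Otherwise, let $R_1,R_2\in[R,1/2]$ be the smallest levels with $s(R_1)\ge y$ and $s(1-R_2)\ge y$. Let $\Psi$ equal $J$ on $[R_1,1-R_2]$ and decrease linearly to zero at both ends. Then $\Psi\le J^R$ and $y^2\Psi\le\Phi_y$, so
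$$y^2\langle\Psi,\Psi\rangle\le\langle J^R,\Phi_y\rangle.$$

In $h^2(y)=\int(\sqrt{f(t+y)}-\sqrt{f(t)})^2dt$, first consider those $t$ for which $[t,t+y]\subseteq[q(R_1),q(1-R_2)]$. By Cauchy–Schwarz, they contribute at most $\frac{y^2}4\int_{R_1}^{1-R_2}(J')^2$.

The region $t<q(R_1)$ contributes at most $R_1+F(q(R_1)+y)\le(1+e)R_1$, by log-concavity of $F$. Likewise, the region $t+y>q(1-R_2)$ contributes at most $(1+e)R_2$.

Finally, either $R_1=R$, or $s(R_1)=y$ and $R_1=y^2J(R_1)^2/R_1\le y^2\langle\Psi,\Psi\rangle$. The same holds for $R_2$.

(b) Let $p\le1/2$. Since $J\ge J(p)/4$ on $[p,3/4]$, we have $x:=F(q(p)+y)-p\ge\frac14\min\{1,yJ(p)\}$. Therefore
$$h^2(y)\ge(\sqrt{p+x}-\sqrt p)^2\ge c\min\{1,\ yJ(p),\ y^2J(p)^2/p\}.$$
Multiply by $s(p)$. ∎

### A.2 Proof of Proposition 3.1

We use the following characterization from [7, Theorems 2.1 and 2.4] and [8, Theorem 2.7], the latter of which allows ties. The density $\hat f$ has support $[r_{(1)},r_{(n)}]$, and $\log\hat f$ is finite and piecewise linear there. If $\hat F$ is its distribution function and $\mathbb F_r$ is the empirical one, then
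$$\int_{-\infty}^t\hat F\le\int_{-\infty}^t\mathbb F_r\quad\text{for all }t.$$
Equality holds at the kinks of $\log\hat f$ and at both ends of the support.

Call the images of these points under $\hat F$ *knots*. They include $0$ and $1$, and $J_r$ is linear between consecutive knots.

The Legendre transform of an integrated distribution function is the integrated quantile function. Hence
$$V(p):=\int_0^p(\hat q-q_r)\ge0,\qquad V(\tau)=0\text{ at every knot }\tau.\tag{4}$$
For the equality, let $\tau=\hat F(t)$. Then $\int_0^\tau\hat q=\tau t-\int_{-\infty}^t\hat F=\tau t-\int_{-\infty}^t\mathbb F_r\le\int_0^\tau q_r$.

An interior knot minimizes $V$, so $q_r(\tau+)\le\hat q(\tau)\le q_r(\tau)$. Thus $\hat q(\tau)=q_r(\tau)$. This also holds at $0$ and $1$.

For piecewise linear $K$, two integrations by parts give
$$\int K/J_r-D_K(r)=\int K\,d(\hat q-q_r)=\int V\,dK'\le0,$$
with equality for $K=J_r$. General profiles follow by uniform approximation.

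On its support, $\log\hat f$ is a linear combination of constants and functions $(t-\cdot)_+$, where $t$ ranges over the points of equality above. Consequently $\ell(r)=\int\hat f\log\hat f=\int_0^1\log J_r$. All claims follow. ∎

We record a further consequence of (4) and of $\hat q(\tau)=q_r(\tau)$. For a knot $\tau$ and $\tau\le a<b$,
$$\int_\tau^b\frac{b-t}{J_r(t)}\,dt=\int_\tau^b(\hat q-\hat q(\tau))\ \ge\int_a^b(q_r-q_r(a)).\tag{5}$$

### A.3 Implementation

Replace $K$ by the linear interpolant of its values at $1/n,\dots,1-1/n$, with value zero at both ends. This leaves $D_K$ unchanged. By (3), $D_K=\sum_k\mu_kA_{k/n}$ with $\mu_k\ge0$. Thus $D_K$ is convex, and for a linear class Step 2 is a linear program of polynomial size.

For Step 1, let $K$ be the linear interpolant of $J_r$ on a grid of spacing $1/N$. Since $K\le J_r$, we have $D_K(r)\le1$. The bounds of Appendix A.1 give $\int\log(J_r/K)\le C(\log N)/N$. It therefore suffices to maximize the concave function $\Lambda(\cdot,r)$ over nonnegative concave grid functions, with $N=Cn^2$, to accuracy $1/(2n)$. After scaling $r$ to have range $1$, the identity $D_{J_r}(r)=1$ gives $J_r\le n$. So this is a bounded convex program of polynomial size.

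## B Omitted Proofs from Section 3

Let $\mathcal U=\{(g(x_i)-g_0(x_i))_{i\le n}:g\in\mathcal G\}$. This set contains $0$ and is closed under adding constants. Every residual vector has the form $z-u$ with $u\in\mathcal U$. For sufficiently large constants $C_0$ and $C_1$, set
$$\lambda=C_0dL/n,\qquad\rho_0=16\lambda,\qquad\rho=C_1\rho_0,\qquad\varepsilon=\rho L^2 .$$
The hypothesis on $n$ makes $\varepsilon L^7$ and $1/L$ smaller than any prescribed universal constant.

### B.1 The Good Event

**Lemma B.1.** *With probability at least $1-\delta$, the following statements and their mirrors hold.*

*(E1) Let $S$ be a set $\{i:u_i>0\}$ with $u\in\mathcal U$, or its complement, and let $\theta=|S|/n$. For all $t$,*
$$\Big|\operatorname{avg}_i\mathbf 1\{i\in S,\ z_i\le t\}-\theta F(t)\Big|\le\sqrt{\lambda\theta F(t)}+\lambda .$$

*(E2) For all $u\in\mathcal U$ and $a\ge-\infty$, the quantities*
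$$N=\operatorname{avg}_i\mathbf 1\{u_i>a,\ z_i\le u_i\},\qquad\bar N=\operatorname{avg}_i\mathbf 1\{u_i>a\}F(u_i)$$
*satisfy $N\le2\bar N+\lambda$ and $\bar N\le2N+\lambda$.*

*(E3) $z_{(1)}\ge q(p)-2Ls(p)$ for all $p\le1/2$.*

*(E4) $\operatorname{avg}_i(q(\rho_0)-z_i)_+\le4\rho_0s(\rho_0)$.*

*Proof.* (E1) By Sauer's lemma there are at most $2(n+1)^d$ sets $S$. Apply Bernstein's inequality at the points where $F(t)=k/n$, take a union bound, and extend to all $t$ by monotonicity.

(E2) The sets $A=\{(i,z):u_i>a,\ z\le u_i\}$ have at most $\Pi=(2n+1)^{2d}$ traces on any $2n$ points. Let $z'$ be an independent copy of $z$, and swap each pair $(z_i,z_i')$ at random. Since $e^{1/3}+e^{-2/3}\le2$,
$$\mathbb E\sup_A\exp\sum_i\Big(\tfrac13\mathbf 1_A(i,z_i)-\tfrac23\mathbf 1_A(i,z_i')\Big)\le\Pi .$$
Jensen's inequality over either sample bounds both $\mathbb E\sup_A e^{n(N-2\bar N)/3}$ and $\mathbb E\sup_A e^{n(\bar N-2N)/3}$ by $\Pi$. Apply Markov's inequality.

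(E3) Except with probability $ne^{-2L}$, we have $F(z_{(1)})\ge e^{-2L}$. Now use (1).

(E4) Let $Y_i=(q(\rho_0)-z_i)_+/s(\rho_0)$. By (1), $\mathbb P(Y_i>y)\le\rho_0e^{-y}$, so $\mathbb Ee^{Y_i/2}\le1+\rho_0$. The failure probability is therefore at most $e^{-n\rho_0}$. ∎

The rest of Appendix B is deterministic on this event.

We first record two bounds on the empirical quantiles of the noise. Put $\eta(p)=(\rho_0/\bar p)^{1/4}$. For $\bar p\ge\rho_0$, (E1) and its mirror, with $S$ the full index set, give $|F(q_z(p))-p|\le\frac12\sqrt{\rho_0\bar p}$. Hence
$$|q_z(p)-q(p)|\le\eta(p)s(p)\qquad(\bar p\ge\rho_0).\tag{6}$$
Comparing both quantile functions with $q(\rho_0)$, and using (1), (E4) and (6), gives $\int_0^{\rho_0}|q_z-q|\le6\rho_0s(\rho_0)$. Therefore
$$\int_0^p|q_z-q|\le Cp\,\eta(p)s(p)\qquad(\rho_0\le p\le1/2).\tag{7}$$

### B.2 Bounds on Fitted Profiles

**Lemma B.2.** *For every $u\in\mathcal U$, the vector $r=z-u$ is nonconstant, and $J_r\le C_2J$ on $[\rho,1-\rho]$ for a universal constant $C_2$.*

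*Proof.* Let $F_u(t)=\operatorname{avg}_iF(t+u_i)$, with quantile function $Q$. By concavity of $J$, almost everywhere,
$$F_u'(t)\le\operatorname{avg}_iJ(F(t+u_i))\le J(F_u(t)).$$
So $q\circ F_u$ is $1$-Lipschitz on $\{0<F_u<1\}$, and the increments of $Q$ dominate those of $q$.

By (E2), $Q(p/3)\le q_r(p)$ for $p\ge\rho$, and $q_r(p)\le Q(3p)$ for $\rho\le p<1/3$. For $\rho\le p\le1/26$ it follows that
$$q_r(12p)-q_r(p)\ge q(4p)-q(3p)\ge\frac p{4J(p)}.\tag{8}$$
In particular, $r$ is nonconstant.

For a knot $\tau\le1/26$, put $p=\max\{\tau,\rho\}$ and apply (5) with $a=p$ and $b=13p$. The left side is at most $169p^2/J_r(\tau)$. By (8), the right side is at least $p^2/(4J(p))$. Thus $J_r(\tau)\le CJ(\max\{\tau,\rho\})$. The mirror argument covers knots $\tau\ge25/26$.

Next, (8) at $p=1/26$ and $D_{J_r}(r)=1$ give $J_r(1/2)\le CJ(1/2)$. Hence $J_r\le CJ$ on $[1/26,25/26]$.

The concave function $C[J(t)+(1-t)J(\rho)+tJ(1-\rho)]$ therefore dominates $J_r$ at all knots, and hence everywhere. On $[\rho,1-\rho]$ it is at most $3CJ$. ∎

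**Lemma B.3.** *$J_z\ge J/2$ on $[\rho,1-\rho]$.*

*Proof.* Write $\hat J=J_z$, and put $\vartheta(p)=C_*\sqrt{\eta(p)}$ for a large constant $C_*$.

*Step 1: if $\vartheta(p)\le1$, then $\hat J(p)\le(1+\vartheta(p))J(p)$.*

Suppose this fails at $p$. Put $\theta=\vartheta(p)$ and
$$\psi(t)=\frac{J(p)}2\Big(\frac tp+\frac{1-t}{1-p}\Big),$$
so that $\psi(p)=J(p)$ and $J\le2\psi$. The function $\hat J-J-\theta\psi$ is convex between consecutive knots and positive at $p$. It is thus positive on the whole interval between $p$ and some knot $\tau$. By mirroring, assume $\tau\le p$.

By (5), for $\tau\le a<b$ with $a>0$,
$$\int_a^b(b-t)\Big(\frac1J-\frac1{\hat J}\Big)dt\le\int_\tau^a\frac{b-t}{\hat J}\,dt+2(b-a)\sup_{[a,b]}|q_z-q|.\tag{9}$$

Suppose first that $\tau\ge\bar p/2$. Then $\bar\tau\ge\bar p/2$ and $\hat J(\tau)\ge(1+\theta/2)J(\tau)$. Take $a=\tau$ and $b=\tau+c\theta\bar\tau$. The bound on logarithmic derivatives gives $1/J-1/\hat J\ge c\theta/J(\tau)$ on $[a,b]$. Now (9) and (6) yield $\theta^2\le C\eta(p)$.

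Suppose instead that $\tau<\bar p/2$, and take $b=\bar p$. On $[\tau,b]$ we have $\psi\ge\psi(b)/2\ge J(b)/4$ and $J\le2J(b)$. Hence, on that interval,
$$\hat J\ge\theta J(b)/4\qquad\text{and}\qquad1/J-1/\hat J\ge c\theta/J(b).$$
Take $a=\max\{\tau,\xi b\}\le b/2$, where $\xi=c_1\theta^2$ and $c_1$ is a small constant. For large $C_*$ we have $\xi b\ge\rho_0$, so (6) applies on $[a,b]$. Dividing (9) by $b^2/J(b)$ gives
$$c\theta\le4c_1\theta+2\xi^{-1/4}\eta(p).$$
So $\theta^2\le\theta^{3/2}\le C\eta(p)$.

Both cases contradict $\theta^2=C_*^2\eta(p)$ when $C_*$ is large. This proves Step 1. It follows that $1/J-1/\hat J\le\vartheta/J$ on all of $(0,1)$, since this is trivial where $\vartheta>1$.

*Step 2: the lower bound.*

By mirroring, let $\rho\le p\le1/2$. Choosing $C_1$ large makes $\vartheta(p)$ as small as needed. Let $\tau$ be the first knot strictly above $p$, and write $\hat J(t)=\beta+\kappa t$ on $[p,\tau]$. Concavity gives $\beta>0$. Define
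$$t_1=\min\{\tau,1/2\},\qquad p_*=\min\{t_1,\beta/\kappa_+\},\qquad\hat s=p/\hat J(p),$$
where $\beta/0=\infty$.

*Case 1: $p\ge p_*/2$.* We claim that $s\le8\hat s$ on $(0,\tau)$. On this interval, $s\le s(t_1)\le2t_1/\hat J(t_1)$ by Step 1. If $p_*=t_1$, then $t_1\le2p$ and $\hat J(t_1)\ge\hat J(p)/2$. Otherwise $\beta\le2\kappa p$, so $t_1/\hat J(t_1)\le1/\kappa\le3\hat s$. The claim follows in both situations.

Let $\phi$ be the tent function on $[0,\tau]$ with peak $\phi(p)=1$. Integration by parts and (4) give
$$\int_0^\tau\phi\Big(\frac1{\hat J}-\frac1J\Big)=-\frac{V(p)}p-\frac{V(p)}{\tau-p}-\int_0^\tau\phi'(q_z-q)\le\frac1p\int_0^p|q_z-q|+\frac1{\tau-p}\int_p^\tau|q_z-q|.$$
The right side is at most $C\eta(p)\hat s$. For the first term, use (7). For the second, use (6) if $\tau\le3/4$, and otherwise use (7) at $1/2$ together with its mirror.

By Step 1, the negative part of the integrand on the left has integral at most
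$$8\hat s\int_0^1\min\{t/p,\,2(1-t)\}\frac{\vartheta(t)}{\bar t}\,dt\le C\vartheta(p)\hat s .$$
If $\hat J(p)=(1-\theta)J(p)$ with $\theta>0$, then the interval $[(1-c\theta)p,p]$ contributes at least $c\theta^2\hat s$ to the positive part. Thus $\theta\le C\sqrt{\vartheta(p)}$, and so
$$J(p)-\hat J(p)\le C\sqrt{\vartheta(p)}\,\hat J(p).\tag{10}$$

*Case 2: $p<p_*/2$.* The point $p_*/2$ has the same $\tau,\beta,\kappa$ and $p_*$, so Case 1 applies to it. The function $\Delta=J-\hat J$ is concave on $[p,p_*]$, which gives
$$\Delta(p)\le2\Delta(p_*/2)_++2\Delta(p_*)_- .$$
By the definition of $p_*$, we have $\hat J\le2\hat J(p)$ on $[p,p_*]$. Bound the first term by Case 1 and the second by Step 1. This proves (10) again.

For large $C_1$, (10) gives $J(p)\le2\hat J(p)$. ∎

### B.3 Bounds on the Dispersion

For $R\ge\lambda$, call $v\in\mathbb R^n$ *$R$-regular* if it differs from some element of $\mathcal U$ in at most $Rn$ coordinates. The altered coordinates may depend on $z$ arbitrarily. Regularity is preserved by adding constants.

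**Lemma B.4.** *Let $\rho\le p\le1/2$ and $t_0=q(3p/2)$, and let $v$ be $R$-regular. Define*
$$M(v)=\operatorname{avg}_i\big[\chi_p(z_i-v_i)-\chi_p(z_i-q(p))\big],$$
$$W(v)=\operatorname{avg}_i\Phi_{v_i-q(p)}(p),\qquad X(v)=\operatorname{avg}_i\mathbf 1\{v_i>t_0\}(v_i-z_i)_+ .$$
*Then*
$$cW(v)-CRLs(p)\le M(v)\le CW(v)+X(v)+CRLs(p).$$

*Proof.* Let $S_t=\{i:v_i>t\}$ for $t>q(p)$, and $S_t=\{i:v_i\le t\}$ for $t<q(p)$. Write
$$\theta=|S_t|/n,\qquad\pi=F(t),\qquad N_t=\operatorname{avg}_i\mathbf 1\{i\in S_t,\ z_i\le t\}.$$
The derivative of $\chi_p(z-t)$ in $t$ is $\mathbf 1\{z\le t\}-p$ almost everywhere. Hence
$$M(v)=\int k_t\,dt,\qquad k_t=\operatorname{sign}(t-q(p))\,(N_t-p\theta).$$

Put $\omega(t)=\min\{|\pi-p|,p/2\}$. It is within constant factors of $\min\{J(p)|t-q(p)|,p\}$, so $\int\theta\,\omega\,dt\asymp W(v)$.

Each $S_t$ differs from a set covered by (E1) in at most $Rn$ indices. With $\lambda'=3R$, this gives
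$$|N_t-\theta\pi|\le\sqrt{\lambda'\theta\pi}+\lambda'.\tag{11}$$
Let $t_-=\min\{z_{(1)},q(p/2)\}$. We treat three ranges of $t$.

*Range $t<t_-$.* Here $N_t=0$, so $k_t=p\theta=2\theta\omega$.

*Range $t_-\le t\le t_0$.* Here $\omega\le|\pi-p|\le2\omega$ and $\pi\le2p$. By (11) and the AM–GM inequality,
$$\big|k_t-\theta|\pi-p|\big|\le\tfrac12\theta|\pi-p|+2\lambda'+\frac{\lambda'p}{|\pi-p|+\lambda'} .$$
By (E3), the range has length at most $CLs(p)$. Where $\pi\le p/2$, the last term is at most $2\lambda'$. Where $|\pi-p|\le p/2$, we have $dt\le2\,d\pi/J(p)$. So the last two terms integrate to at most $C\lambda'Ls(p)$.

*Range $t>t_0$.* For the upper bound, $\int_{t_0}^\infty k_t\,dt\le\int_{t_0}^\infty N_t\,dt\le X(v)$. For the lower bound, there are three possibilities:

- If $t\ge z_{(n)}$, then $k_t=(1-p)\theta\ge p\theta$.
- If $\theta\pi\ge49\lambda'$, then (11) gives $N_t\ge\frac56\theta\pi$, so $k_t\ge p\theta/4$.
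- Otherwise, $k_t\ge-p\theta\ge p\theta-98\lambda'p/\pi$.

The error in the last possibility is controlled by the mirror of (E3):
$$\int_{t_0<t<z_{(n)}}\frac p{F(t)}\,dt\le\int_p^{1/2}\frac{p\,d\pi}{\pi J(\pi)}+2p\,(z_{(n)}-q(1/2))_+\le CLs(p).$$
Adding the three ranges proves both bounds. ∎

Call a profile *admissible* if it is at most $8C_2J$ on $[\rho,1-\rho]$. Every $J_{z-u}$ is admissible. By Proposition 3.1 and Lemma A.1, so is every profile chosen in Step 1 of Algorithm 1.

**Lemma B.5.** *Let $K$ be admissible, let $r=r(g)=z-u$, and let $\rho\le R\le1/40$.*

*(a) $D_K(r)-D_K(z)\ge c\operatorname{avg}_{i,j}\langle K^\rho,\Phi_{u_i-u_j}\rangle-C\varepsilon$.*

*(b) $D_K(r)-D_K(z)\ge\int_{\bar p<R}K\,dq_r-CRL^2$.*

*(c) If $\mathcal H(g)\le R$, then $\int_{\bar p\ge10R}K\,dq_r\le D_K(z)+CRL^2$.*

*Proof.* For $\rho\le a\le1/2$, the measure $\mu_{K^a}$ is supported on $[a,1-a]$. For $p\in[a,1/2]$, its mass on $[p,\min\{2p,1/2\}]$ is at most $2K(p)/p\le C/s(p)$. Summing over dyadic intervals and their mirrors gives
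$$\int s\,d\mu_{K^a}\le CL.\tag{12}$$
Also, by (6) and (E3), $\int_{(0,\rho)}K\,dq_z\le2K(\rho)(q_z(\rho)-z_{(1)})\le C\rho L$. With its mirror, this gives
$$D_K(z)\le D_{K^\rho}(z)+C\rho L.\tag{13}$$

Let $w$ be $R'$-regular, with $R'\ge\rho$. Apply the lower bound of Lemma B.4, or its mirror, to the translates of $w$. Since $\Phi_{x+y}\le4(\Phi_x+\Phi_y)$, formula (3) gives, for $\bar p\ge\rho$,
$$A_p(z-w)-A_p(z)\ge\min_{a}M(w+a)\ge c\operatorname{avg}_{i,j}\Phi_{w_i-w_j}(p)-CR'Ls(p).$$
Integrate against $\mu_{K^\rho}$, and use (12), (13) and $K\ge K^\rho$. This yields
$$D_K(z-w)-D_K(z)\ge c\operatorname{avg}_{i,j}\langle K^\rho,\Phi_{w_i-w_j}\rangle-CR'L^2.\tag{14}$$

(a) Take $w=u$ and $R'=\rho$ in (14).

(b) Let $r'$ be $r$ clipped to $[q_r(R),q_r(1-R)]$. Then $z-r'$ is $2R$-regular, and
$$D_K(r)\ge D_K(r')+\int_{\bar p<R}K\,dq_r.$$
Apply (14) to $w=z-r'$.

(c) Translate $u$ so that $\operatorname{avg}_ih^2(u_i)\le R$. We have $F(q(R)+u_i)\le2R+2h^2(u_i)$. By (E2), at most $9Rn$ residuals are at or below $q(R)$, and the mirror statement holds at $q(1-R)$.

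Let $r'=z-w$ be $r$ clipped to $[q(R),q(1-R)]$. Then
$$\int_{\bar p\ge10R}K\,dq_r\le D_{K^R}(r').$$
The vector $w$ differs from $u$ in at most $18Rn$ coordinates. So it is $18R$-regular, and $\operatorname{avg}_ih^2(w_i)\le CR$. By (1) and (E3), $|w_i|\le CL\sigma$.

Fix $p\in[R,1/2]$ and put $v=q(p)+w$. Since $\Phi_{w_i}(p)\le p|w_i|\le CLs(p)$, Lemma A.2(b) gives $W(v)\le CRLs(p)$.

To bound $X(v)$, note that $v_i-z_i=q(p)-r_i'\le q(p)-q(R)\le Ls(p)$. Moreover, $q(p)+u_i>t_0$ implies $F(q(p)+u_i)\ge3p/2$, and hence $F(q(p)+u_i)\le Ch^2(u_i)$. By (E2) applied to $q(p)+u$, the fraction of indices with $v_i>t_0$ and $z_i\le v_i$ is at most $18R+CR$. Thus $X(v)\le CRLs(p)$.

Now use the upper bound of Lemma B.4 for $v$, and its lower bound for constant vectors:
$$A_p(r')-A_p(z)\le M(v)-\min_aM(a)\le CRLs(p).$$
The mirror argument covers $p\in[1/2,1-R]$. Integrating against $\mu_{K^R}$ and using (12) gives $D_{K^R}(r')\le D_{K^R}(z)+CRL^2$. Since $K^R\le K$, this proves (c). ∎

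### B.4 Proof of Theorem 3.2

For any residual vector $r=r(g)$, Lemma B.5(a) and Proposition 3.1 give
$$\ell(r)=\Lambda(J_r,r)\le\Lambda(J_r,z)+C\varepsilon\le\ell(z)-\mathrm{IS}(J_r,J_z)+C\varepsilon .$$
Since $z=r(g_0)$, it follows that
$$\gamma(g)\le\ell(z)-\ell(r)+C\varepsilon,\qquad\mathrm{IS}(J_r,J_z)\le\gamma(g)+C\varepsilon.\tag{15}$$

**Lemma B.6 (one step).** *Let $K$ be admissible, with $K\ge\kappa J$ on $[R,1-R]$ for some $\kappa\in(0,1]$ and $R\in[\rho,1/2]$. Put*
$$B=R/\kappa,\qquad a=\sqrt{\varepsilon B},\qquad b=L\sqrt{aB}=L\varepsilon^{1/4}B^{3/4},$$
*and suppose $b\le R$. If $D_K(r(g))\le D_K(z)+\varepsilon$, then $\mathcal H(g)\le Ca$ and $\gamma(g)\le Cb$.*

*Proof.* From $b\le B$ we get $L^2\varepsilon\le a\le b/L^2$. Write $r=r(g)=z-u$.

By concavity and (2), $K^\rho\ge\kappa J^R\ge\frac a{2B}J^a$. Lemmas A.2(a) and B.5(a) therefore give
$$\mathcal H(g)\le\operatorname{avg}_{i,j}h^2(u_i-u_j)\le C\Big(a+\frac Ba\,\varepsilon\Big)\le a':=C'a,$$
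for a universal constant $C'\ge1$. Since $L$ is large, $10a'\le1/40$.

Consider the admissible profile $K_1=(J_z)^b$. By Lemma B.2 and (2), $K_1\le CJ^b\le C(B/b)K$.

Split $D_{K_1}(r)$ at $\bar p=10a'$. Apply Lemma B.5(c) to $K_1$ on the middle part, and Lemma B.5(b) to $K$ on the tails. This gives
$$D_{K_1}(r)\le D_{K_1}(z)+CaL^2+C\frac Bb\,aL^2\le D_{K_1}(z)+Cb .$$
By (2), $\Lambda(K_1,z)\ge\Lambda(J_z,z)-4b$. Hence
$$\ell(r)\ge\Lambda(K_1,r)\ge\Lambda(K_1,z)-Cb\ge\ell(z)-Cb.$$
The first inequality in (15) finishes the proof. ∎

Now fix any run of Algorithm 1. Write $r^{(k)}=r(g^{(k)})$, and let $K_k$ be the profile chosen at iteration $k$. By Proposition 3.1 and Lemma A.1, $K_k$ is within a factor $8$ of $J_{r^{(k)}}$ on $[\rho,1-\rho]$. By (8), the infimum in Step 2 is positive, so that step is well defined.

Put $D=D_{K_k}(r^{(k)})$. Comparing $K_k$ with $K_k/D$ in Step 1 gives $D-1-\log D\le1/n$, so $D\le2$. Consequently,
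$$D_{K_k}(r^{(k+1)})\le D_{K_k}(z)+2/n\le D_{K_k}(z)+\varepsilon .$$

*First iteration.* Step 2 and (E3) give
$$2K_0(1/2)\int\bar p\,dq_{r^{(1)}}\le D_{K_0}(r^{(1)})\le2D_{K_0}(z)\le CK_0(1/2)L\sigma .$$
Proposition 3.1, applied to the profile $p\mapsto\bar p$, then gives
$$\frac1{8J_{r^{(1)}}(1/2)}\le\int_0^1\frac{\bar p}{J_{r^{(1)}}(p)}\,dp\le CL\sigma .$$
Thus the next profile has value at least $cJ(1/2)/L$ at $1/2$, whatever the starting point.

*Second iteration.* Apply Lemma B.6 with $R=1/2$ and $\kappa=c/L$. Here $b\le C(\varepsilon L^7)^{1/4}$ is small by the hypothesis on $n$. Hence $\gamma(g^{(2)})\le1/44$.

*Later iterations.* Put $\varepsilon_*=C_3L^4\varepsilon\le1/44$ for a large constant $C_3$, and let $\Gamma_k=\max\{\gamma(g^{(k)}),\varepsilon_*\}$.

Suppose $\Gamma_k\le1/44$, and set $R=22\Gamma_k$. By (15) and Lemmas A.1 and B.3,
$$K_k\ge J_{r^{(k)}}/8\ge J_z/64\ge J/128\quad\text{on }[R,1-R].$$
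For large $C_3$, Lemma B.6 applies with $\kappa=1/128$ and yields
$$\Gamma_{k+1}\le\varepsilon_*^{1/4}\Gamma_k^{3/4}\le\Gamma_k,\qquad\mathcal H(g^{(k+1)})\le C\sqrt{\varepsilon\Gamma_k}.$$
By induction, $\log(\Gamma_k/\varepsilon_*)\le(3/4)^{k-2}\log n$ for all $k\ge2$.

For $k\ge4+4\log\log n$, we conclude that $\Gamma_k\le\Gamma_{k-1}\le e\,\varepsilon_*$. Therefore $\gamma(g^{(k)})\le CL^4\varepsilon$ and $\mathcal H(g^{(k)})\le CL^2\varepsilon$. Since $\varepsilon\le CdL^3/n$, the theorem follows. ∎

## C Omitted Proofs from Section 4

*Proof of Theorem 4.1.* In each episode take $\delta=1/n$. The episodes with $n<CdL^{10}$ contain $\widetilde O(d)$ rounds in total. Consider any other episode, and put $\varepsilon_n=dL^5/n$. The events below fail with probability $O(1/n)$, which costs $O(1)$ regret per episode.

*Accuracy on new contexts.* Apply Theorem 3.2 conditionally on the contexts of the first half. It gives a constant $a$ such that $u=\hat g-g_0-a$ satisfies $\operatorname{avg}_ih^2(u(x_i))\le C\varepsilon_n$.

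The function $1-h^2/2$ is even and, by Prékopa's theorem, log-concave. Hence the superlevel sets of $h^2(u(\cdot))$ have the form $\{x:|u(x)|>t\}$. Over all choices of $\hat g$, $a$ and $t$, these sets have at most $(2n+1)^{2d}$ traces on $2n$ points. The proof of (E2) shows that each has probability at most twice its empirical frequency plus $\lambda$. Integrating over the level gives
$$\mathbb E_xh^2(u(x))\le C\varepsilon_n.$$

The residuals of the second half are i.i.d. from a mixture of the laws of $z-a-u(x)$. By convexity, this mixture is within squared Hellinger distance $C\varepsilon_n$ of the law of $z-a$. By Bernstein's inequality on a quantile grid, the square roots of the empirical and true masses of every interval differ by at most $C\sqrt{L/n}$.

Let $P_x$ be the law of $m$ given $x$, and let $\hat P_x$ be the empirical law of the points $\hat g(x)+\hat r_j$. The triangle inequality now gives
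$$\sup_{I\text{ interval}}\Big|\sqrt{\hat P_x(I)}-\sqrt{P_x(I)}\Big|\le\zeta(x),\qquad\mathbb E_x\zeta(x)^2\le C\varepsilon_n.\tag{16}$$

*General formats.* By (16) and bounded variation, the estimated utility of every bid is within $2\zeta(x)$ of its true value. The expected regret per round is therefore at most $C\sqrt{\varepsilon_n}$. Summing over episodes gives $\widetilde O(\sqrt{dT}+d)$. Together with $R(T)\le2T$, this proves the first bound.

*First price auctions.* Fix $x$. Let $v$ be the value and $F_x$ the distribution function of $P_x$, which is log-concave. Let $U_*$ be the optimal expected utility and $\Delta$ the loss of the submitted bid. We may assume $\Delta>0$.

Let $b_1<b_2$ be the optimal and submitted bids in increasing order, and put
$$X=(b_2-b_1)F_x(b_1),\qquad Y=(v-b_2)\big(F_x(b_2)-F_x(b_1)\big).$$
Then $\Delta=|X-Y|$. The estimates of $X$ and $Y$ under $\hat P_x$ are weakly ordered the opposite way. So (16) gives $|\sqrt X-\sqrt Y|\le2\zeta$, and hence
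$$\Delta\le4\zeta\sqrt X+4\zeta^2.$$

Put $w=(b_2-b_1)/(v-b_1)$. Comparing with the midpoint bid and using log-concavity of $F_x$,
$$U_*(U_*-\Delta)=(v-b_1)^2(1-w)F_x(b_1)F_x(b_2)\le U_*^2\,\frac{1-w}{(1-w/2)^2}\le U_*^2\Big(1-\frac{w^2}4\Big).$$
Thus $X\le wU_*\le2\sqrt{U_*\Delta}$. Substituting gives $\Delta\le C(\zeta^{4/3}U_*^{1/3}+\zeta^2)$.

By Hölder's inequality, the expected regret per round is at most
$$C\big(\varepsilon_n^{2/3}(\mathrm{OPT}/T)^{1/3}+\varepsilon_n\big).$$
Summing over episodes proves the second bound. ∎

## D Omitted Proofs from Section 5

*Proof of Theorem 5.1.* Both parts use Assouad's method.

(a) By continuity, choose $y$ with $h^2(y)=d/(4n)$. For $j\le d/2$, set $g_0(2j-1)=0$ and draw $g_0(2j)=\theta_j$ uniformly from $\{0,y\}$, independently.

Changing one $\theta_j$ changes the law of the sample by at most $1/4$ in squared Hellinger distance, and hence by at most $1/2$ in total variation. Put $\hat\theta_j=\hat g(2j)-\hat g(2j-1)$. Since $h$ is even and subadditive, $h(\hat\theta_j-\theta_j)\ge h(y)/2$ with probability at least $1/4$.

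Subadditivity also gives $\mathcal H(\hat g)\ge\frac1{2d}\sum_jh^2(\hat\theta_j-\theta_j)$. The expectation of the right side is at least $h^2(y)/64=d/(256n)$.

(b) The item has value $1$. The learner either stays out, for utility $0$, or bids and pays $1/2$, for utility $\mathbf 1\{m\le1/2\}-1/2$. Contexts are uniform and the noise is standard Gaussian. Let $g_0(j)=1/2\pm y$ with independent uniform signs, where $y=\frac12\sqrt{d/T}$.

Changing one sign changes the law of the history by at most $2y^2T/d=1/2$ in Kullback–Leibler divergence, and hence by at most $1/2$ in total variation. In each round the learner therefore takes the wrong action with probability at least $1/4$. A wrong action costs $\mathbb P(0\le z\le y)\ge y/3$. The regret, averaged over the signs, is at least $\sqrt{dT}/24$. ∎
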